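# A Short Proof for Cascade Source Coding with a Side Information "Vending Machine"

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ahmadi, Simeone, Choudhuri and Mitra found the rate-distortion-cost regions of two three-node networks in which side information is bought through costly actions. In the first, the encoder knows the side information of the intermediate node, and the end node buys measurements of it. In the second, the intermediate node buys side information as instructed by a broadcast message, and the encoder must be able to reproduce both reconstructions. This paper gives short, self-contained proofs of both characterizations, for memoryless finite-alphabet models with non-adaptive actions. All six converse bounds are substitutions in one inequality, and both coding schemes route the bits produced by one sampling lemma. The second region is proved with the joint distribution given in the extended version of their paper, since the one first printed is shown to be too restrictive.

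## I. INTRODUCTION

A side information "vending machine", as defined by Permuter and Weissman [1], lets a decoder choose what it observes. After reading its message, the decoder selects a costly action $A$, which determines the channel that produces its side information. The message thus has to describe the source and also steer the measurements.

Reference [2] solved two cascade versions of this problem, in its Propositions 5 and 8. The first extends the cascade with degraded side information of [4], and its causal variant was treated in [5]. The second extends results of [6] under the Common Reconstruction (CR) constraint of [7]. In [2], the six converse bounds are derived by six separate chains of inequalities. Achievability is outlined through typicality, superposition codebooks and the Wyner-Ziv theorem. For the second model, six auxiliary rates are then introduced and removed by Fourier-Motzkin elimination. The extended version [3] keeps this approach to achievability. It also covers adaptive actions and, in the second model, degraded side information at the end node. These extensions are not considered here.

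### A. Contributions

We prove both characterizations, including the cardinality bound, from two lemmas whose proofs take a few lines each.

* *One converse instead of six.* Lemma 8 is the point-to-point converse of [1], rearranged so that the message, action and description can be chosen freely. Cut-set arguments were already used for the lossless case in [3] and for one bound in [6]. The step added here is to treat the encoder's copy of the final reconstruction as part of both the message and the action. The sum-rate bound, which has the longest derivation in [2], then becomes a point-to-point bound as well.
* *One encoder for all receivers.* In Lemma 4, each description carries a binary label, and any sufficiently large prescribed set of label bits reveals both the description and the rest of the label. A relay can therefore forward bits that it never received. The descriptions have exactly the desired i.i.d. law, and the rate inequalities directly give a placement of bits on the links. No typicality, covering, packing or Fourier-Motzkin argument is needed.

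Lemma 4 is a small modification of the Wyner-Ziv scheme of Li and Anantharam [8, Theorem 3], which rests on the sampler of Li and El Gamal [9]. The modification, in the spirit of rateless codes, is to show different parts of the label to different receivers. Inequality (6) below is the Poisson matching lemma of [8] on a finite set, and its derivation through (5) is also known [10], [11]. Liu and Li [12] have applied Poisson matching to multi-hop networks, including a cascade. The order of the layers is taken from [2], and decoding and re-describing at the relay from [4].

Beyond elementary properties of entropy, the proofs use only Fano's inequality, the weak law of large numbers, compactness, and the existence of an optimal vertex in a linear program.

Throughout, alphabets are finite, rates are non-negative and logarithms are binary. We write $[1,m]=\{1,\dots,\lfloor m\rfloor\}$, and $\emptyset$ denotes a constant.

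## II. CASCADE SOURCE CODING WITH A VENDING MACHINE AT THE END NODE

Sec. II-A defines the first model. Sec. II-B states its region and proves achievability.

### A. System Model

The pairs $(X_i,Y_i)$ are i.i.d. with probability mass function (pmf) $p(x,y)$. Node 1 observes $(X^n,Y^n)$ and Node 2 observes $Y^n$. Node 3 selects actions $A^n$ and observes $Z^n$, whose pmf given $(X^n,Y^n,A^n)$ is $\prod_i p(z_i|y_i,a_i)$. We are given a cost $\Lambda:\mathcal A\to[0,\Lambda_{\max}]$ and distortion measures $d_j:\mathcal X\times\hat{\mathcal X}_j\to[0,D_{\max}]$ for $j=1,2$, all bounded.

**Definition 1.** An $(n,R_1,R_2,D_1,D_2,\Gamma)$ code specifies the messages and actions

$$M_1=g_1(X^n,Y^n)\in[1,2^{nR_1}],\qquad M_2=g_2(M_1,Y^n)\in[1,2^{nR_2}],\qquad A^n=\ell(M_2),$$

and the estimates $h_1(M_1,Y^n)\in\hat{\mathcal X}_1^n$ and $h_2(M_2,Z^n)\in\hat{\mathcal X}_2^n$. With $h_{ji}$ the $i$th symbol of $h_j$, it must satisfy

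$$\frac1n\sum_{i=1}^n \mathrm E[\Lambda(A_i)]\le\Gamma\quad\text{and}\quad\frac1n\sum_{i=1}^n\mathrm E[d_j(X_i,h_{ji})]\le D_j\ \text{ for } j=1,2.\tag{1}$$

**Definition 2.** A rate pair is *achievable* if, for each $\epsilon>0$, $(n,R_1,R_2,D_1+\epsilon,D_2+\epsilon,\Gamma+\epsilon)$ codes exist for all large $n$. The closure of the set of achievable pairs is denoted by $\mathcal R(D_1,D_2,\Gamma)$.

### B. Rate-Distortion-Cost Region

**Proposition 3** ([2, Proposition 5]). *For the model of Sec. II-A, a pair $(R_1,R_2)$ lies in $\mathcal R(D_1,D_2,\Gamma)$ if and only if*

$$R_1\ge I(X;\hat X_1,A,U|Y)\tag{2a}$$

$$\text{and }R_2\ge I(X,Y;A)+I(X,Y;U|A,Z)\tag{2b}$$

*for some joint pmf of the form*

$$p(x,y)\,p(\hat x_1,a,u|x,y)\,p(z|y,a)\tag{3}$$

*and some function $f:\mathcal U\times\mathcal Z\to\hat{\mathcal X}_2$ with*

$$\mathrm E[d_1(X,\hat X_1)]\le D_1,\qquad \mathrm E[d_2(X,f(U,Z))]\le D_2,\qquad \mathrm E[\Lambda(A)]\le\Gamma.\tag{4}$$

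*It suffices to take $|\mathcal U|\le|\mathcal X||\mathcal Y||\mathcal A|+3$.*

Appendix A proves the converse and the cardinality bound. Achievability uses the following encoder.

Fix a channel $p(v|s)$ and a label length $L$, which may depend on $n$. A *table* is a family of independent exponential random variables $\xi(\omega)$ of mean one, indexed by $\omega\in\mathcal V^n\times\{0,1\}^L$. For a pmf $P$ on this index set, let $\omega_P$ minimize $\xi(\omega)/P(\omega)$ over the support of $P$. Ties have probability zero and are broken by a fixed rule. On input $S^n$, the encoder outputs a description and a label,

$$(V^n,B)=\omega_P,\qquad\text{where }P(v^n,b)=2^{-L}\prod_{i=1}^n p(v_i|S_i).$$

**Lemma 4.** *Let $(S,T,V)\sim p(s,t)p(v|s)$, and let $(S^n,T^n)$ be i.i.d. with pmf $p(s,t)$ and independent of the table.*

*(i) Given any collection of variables that includes $S^n$ and is independent of the table, $V^n$ has pmf $\prod_i p(v_i|S_i)$.*

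*(ii) Fix $\delta>0$ and, for each $n$, a set $J$ of at least $n(I(S;V|T)+\delta)$ label positions. From the table, $T^n$ and the bits $B_J$, a decoder can recover the whole pair $(V^n,B)$ with probability tending to one.*

*Proof.* Take pmfs $P,P'$ and a point $\omega$ in both supports. Put

$$c(\omega')=\max\left\{\frac{P(\omega')}{P(\omega)},\frac{P'(\omega')}{P'(\omega)}\right\},\qquad\text{so that }c(\omega)=1.$$

Up to ties, $\omega_P=\omega_{P'}=\omega$ means that $\xi(\omega')>c(\omega')\xi(\omega)$ for all $\omega'\ne\omega$. Integrating over $\xi(\omega)=\tau$ gives

$$\Pr[\omega_P=\omega_{P'}=\omega]=\int_0^\infty e^{-\tau\sum_{\omega'}c(\omega')}\,d\tau=\frac1{\sum_{\omega'}c(\omega')}.\tag{5}$$

For $P'=P$ this equals $P(\omega)$, which proves (i). In general $\sum_{\omega'}c(\omega')\le 1/P(\omega)+1/P'(\omega)$, and hence

$$\Pr[\omega_{P'}=\omega\mid\omega_P=\omega]\ge\frac1{1+P(\omega)/P'(\omega)}.\tag{6}$$

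For (ii), the decoder outputs $\omega_{P'}$ with

$$P'(v^n,b)=2^{|J|-L}\,\mathbf 1\{b_J=B_J\}\prod_{i=1}^n p(v_i|T_i).$$

Given $S^n$, $T^n$ and $(V^n,B)=\omega$, both pmfs are fixed and positive at $\omega$. So (6) applies, with

$$\log\frac{P(\omega)}{P'(\omega)}=\sum_{i=1}^n\log\frac{p(V_i|S_i)}{p(V_i|T_i)}-|J|.$$

By (i), the summands are i.i.d. with mean $H(V|T)-H(V|S)=I(S;V|T)$. By the law of large numbers, the right-hand side of (6) tends to one in probability. Being bounded, it also does so in expectation. ∎

*Achievability of Proposition 3.* Fix a pmf (3) and a function $f$ satisfying (4). Since $\mathcal R$ is closed, we may assume that (2) holds strictly. Link $j$ carries $N_j=\lfloor nR_j\rfloor$ bits, and we take $L=N_1+N_2$. Node 1 runs the encoder on the three rows below, in order, with independent tables. Each "rate" entry is $I(S;V|T)$.

| $V$ | $S$ | $T$ at Node 2 | Rate to Node 2 | $T$ at Node 3 | Rate to Node 3 |
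|---|---|---|---|---|---|
| $A$ | $X,Y$ | $Y$ | $I(X;A\mid Y)$ | $\emptyset$ | $I(X,Y;A)$ |
| $U$ | $X,Y,A$ | $Y,A$ | $I(X;U\mid Y,A)$ | $A,Z$ | $I(X,Y;U\mid A,Z)$ |
| $\hat X_1$ | $X,Y,A,U$ | $Y,A,U$ | $I(X;\hat X_1\mid Y,A,U)$ | not decoded | |

For each rate entry $r$, the node concerned is sent the first $\lceil n(r+\delta)\rceil$ bits of that row's label. The two rate columns add up to the right-hand sides of (2a) and (2b), so these bits fit for small $\delta$ and large $n$.

Node 2 decodes the three rows in order and outputs $\hat X_1^n$. It now holds the full labels, and so can send the bits due to Node 3. Node 3 decodes $A^n$, takes these actions, decodes $U^n$, and outputs $f(U_i,Z_i)$ for each $i$.

*Error analysis.* Consider a reference system in which the vending machine is driven by Node 1's sequence $A^n$ and every decoding step is given correct inputs. Generate its variables in the order

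$$(X^n,Y^n),\quad A^n,\quad Z^n,\quad U^n,\quad \hat X_1^n.$$

Each table is independent of everything generated before its row. By Lemma 4(i), these sequences are therefore i.i.d. with pmf (3). Under (3), the Markov chain $T-S-V$ holds in all five decoding steps. By Lemma 4(ii), all five succeed with probability tending to one. With probability tending to one, the empirical cost and distortions are also within $\epsilon/2$ of their means.

Run the actual system with the same source, tables and machine randomness; for the last, draw in advance an output for each possible input of the machine. If all reference decoding steps succeed, the two systems agree step by step. Hence, for each $n$, we can fix the tables so that the probability of a decoding error or of a deviation larger than $\epsilon/2$ tends to zero. Since cost and distortions are bounded, the resulting deterministic code meets (1) within $\epsilon$ for all large $n$. ∎

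## III. CASCADE-BROADCAST SOURCE CODING WITH A VENDING MACHINE AND COMMON RECONSTRUCTION

In the second model the vending machine is at Node 2, and a broadcast link reaches both Node 2 and Node 3. The coding argument is the same, with a different placement of the bits.

### A. System Model

Node 1 observes an i.i.d. sequence $X^n$ with pmf $p(x)$. Node 2 selects $A^n$ and observes $Y^n$, whose pmf given $(X^n,A^n)$ is $\prod_i p(y_i|x_i,a_i)$. Node 3 has no side information.

**Definition 5.** A code specifies

$$(M_1,M_b)=g_1(X^n),\qquad A^n=\ell(M_b),\qquad M_2=g_2(M_1,M_b,Y^n),$$

with $M_j\in[1,2^{nR_j}]$ for $j\in\{1,2,b\}$. It also specifies estimates $h_1(M_1,M_b,Y^n)$ and $h_2(M_2,M_b)$, and their copies $\psi_j(X^n)\in\hat{\mathcal X}_j^n$ at the encoder. A rate triple is *achievable* if, for each $\epsilon>0$ and all large $n$, some code meets (1) within $\epsilon$ and satisfies the CR constraint

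$$\Pr[\psi_j(X^n)\ne h_j]\le\epsilon\ \text{ for } j=1,2.\tag{7}$$

The region $\mathcal R(D_1,D_2,\Gamma)$ is again the closure of the achievable set.

### B. Rate-Distortion-Cost Region

**Proposition 6** ([2, Proposition 8], with the pmf of [3, Proposition 3]). *For the model of Sec. III-A, a triple $(R_1,R_2,R_b)$ lies in $\mathcal R(D_1,D_2,\Gamma)$ if and only if*

$$R_b\ge I(X;A)\tag{8a}$$

$$R_1+R_b\ge I(X;A)+I(X;\hat X_1,\hat X_2|A,Y)\tag{8b}$$

$$R_2+R_b\ge I(X;A)+I(X;\hat X_2|A)\tag{8c}$$

$$\text{and }R_1+R_2+R_b\ge I(X;A)+I(X;\hat X_2|A)+I(X;\hat X_1|A,Y,\hat X_2)\tag{8d}$$

*for some joint pmf of the form*

$$p(x)\,p(a|x)\,p(y|x,a)\,p(\hat x_1,\hat x_2|x,a)\tag{9}$$

*with $\mathrm E[\Lambda(A)]\le\Gamma$ and $\mathrm E[d_j(X,\hat X_j)]\le D_j$ for $j=1,2$.*

*Remark 7.* In [2, eq. (19)], the last factor of (9) is printed as $p(\hat x_1,\hat x_2|x)$. The dependence on $a$, which appears in [3, eq. (28)], is necessary. To see this, let $X$ be a fair bit, $d_1$ the Hamming distortion and $d_2=0$. Action $1$ costs one and gives $Y=X$, while action $0$ is free and gives an erasure. Take $\Gamma=1/2$.

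At zero rates, Node 2 can observe the first $\lfloor n/2\rfloor$ symbols and output $0$ elsewhere. This satisfies (7) and achieves $D_1=1/4$. With the printed factor, however, (8a) at zero rates makes $A$ independent of $(X,\hat X_1)$. Then (8b) gives $\Pr[A=0]\,I(X;\hat X_1)=0$. Since $\Pr[A=0]\ge1/2$, the distortion would have to be $1/2$.

Appendix B proves the converse.

*Achievability of Proposition 6.* Fix a pmf (9) meeting the cost and distortion constraints, and rates satisfying (8) strictly. Let $N_j=\lfloor nR_j\rfloor$ and $L=N_1+N_2+N_b$. Node 1 encodes the rows below with independent tables, and takes its own sequences $\hat X_j^n$ as $\psi_j(X^n)$. Each $k$ denotes the corresponding number $\lceil n(I(S;V|T)+\delta)\rceil$.

| $V$ | $S$ | $T$ at Node 2 | Bits needed | $T$ at Node 3 | Bits needed |
|---|---|---|---|---|---|
| $A$ | $X$ | $\emptyset$ | $k_0$ | $\emptyset$ | $k_0$ |
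| $\hat X_2$ | $X,A$ | $A,Y$ | $k_2$ | $A$ | $k_3$ |
| $\hat X_1$ | $X,A,\hat X_2$ | $A,Y,\hat X_2$ | $k_1$ | not decoded | |

For small $\delta$ and large $n$, the four inequalities (8) give

$$N_b\ge k_0,\qquad N_1+N_b\ge k_0+k_1+k_2,$$

$$N_2+N_b\ge k_0+k_3,\qquad N_1+N_2+N_b\ge k_0+k_1+k_3.\tag{10}$$

Place the bits as follows.

1. Broadcast $k_0$ bits of the label of $A^n$.
2. Put $k_1$ bits of the label of $\hat X_1^n$ on link 1, moving the overflow of $t=\max\{k_1-N_1,0\}$ bits to the broadcast link. The overflow fits by the first two inequalities in (10).
3. Fill every remaining position on the three links with distinct bits of the label of $\hat X_2^n$.

Node 2 receives $N_1+N_b-k_0-k_1\ge k_2$ bits of the label of $\hat X_2^n$. It decodes $A^n$ from $M_b$ alone, takes these actions, and decodes the other two rows. It then knows the whole label of $\hat X_2^n$ and can supply the bits assigned to link 2. Node 3 decodes $A^n$ and receives

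$$N_2+N_b-k_0-t=\min\{N_2+N_b-k_0,\ N_1+N_2+N_b-k_0-k_1\}\ge k_3$$

bits of that label, from which it decodes $\hat X_2^n$.

The error analysis of Sec. II-B applies with the order $X^n,A^n,Y^n,\hat X_2^n,\hat X_1^n$. The reference sequences are i.i.d. with pmf (9), under which $T-S-V$ holds in each decoding step. When decoding succeeds we have $h_j=\psi_j(X^n)$, so (7) holds as well. ∎

## IV. CONCLUDING REMARKS

For both networks, the only probabilistic and entropic estimates required are point-to-point ones. The topology enters the converse through the choice of what to call the message and the action, and it enters the coding scheme through a count of label bits. The proofs as written use the fact that the actions are fixed by the messages before any measurement is bought. For adaptive actions we refer to [3].

## APPENDIX A: CONVERSE FOR PROPOSITION 3

Let $Q$ be uniform on $[1,n]$ and independent of all other variables. In both appendices, a letter without a time index denotes the $Q$th entry of its sequence. For any two sequences,

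$$H(F^n|G^n)\le\sum_{i=1}^n H(F_i|G_i)=nH(F|G,Q)\le nH(F|G).\tag{11}$$

**Lemma 8.** *Let $S^n$ be i.i.d., let $W$ be a function of $S^n$, and let $K^n$ be a function of $W$. Given $S^n$, let $T^n$ have pmf $\prod_i p(t_i|S_i,K_i)$ for a fixed channel $p(t|s,k)$. Then, for any finite-valued sequence $V^n$ jointly distributed with these,*

$$n\,[\,I(S;K)+I(S;V|K,T)\,]\le H(W)+\Delta,\qquad\text{where }\Delta=I(S^n;V^n|W,T^n).\tag{12}$$

*Proof.* We have

$$\begin{aligned}nI(S;K,T,V)&\overset{(a)}{\le}I(S^n;W,T^n,V^n)\\&=H(W)+I(S^n;T^n|W)+\Delta\\&\overset{(b)}{\le}H(W)+nI(S;T|K)+\Delta,\end{aligned}$$

where (*a*) uses $H(S^n)=nH(S)$ and $H(S^n|W,T^n,V^n)\le nH(S|K,T,V)$; and (*b*) uses $H(T^n|S^n,W)=nH(T|S,K)$ and $H(T^n|W)\le nH(T|K)$. Both entropy inequalities follow from (11), since $W$ determines $K^n$. Subtracting $nI(S;T|K)$ gives (12). ∎

*Rate bounds.* Take an $(n,R_1,R_2,D_1+\epsilon,D_2+\epsilon,\Gamma+\epsilon)$ code. Set $\hat X_1^n=h_1$ and

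$$U_i=(i,M_2,Z^{n\setminus i}),$$

where $Z^{n\setminus i}$ is $Z^n$ without its $i$th entry. Then $h_{2i}=f(U_i,Z_i)$ for a single function $f$, and (4) holds within $\epsilon$. The variables $(X^n,Y^n,Z^{n\setminus i})$ determine $(X_i,Y_i,A_i,\hat X_{1i},U_i)$, and given them $Z_i$ has pmf $p(z|Y_i,A_i)$. Thus (3) holds.

Apply Lemma 8 twice with $S=(X,Y)$:

| Bound | $W$ | $K$ | $T$ | $V$ |
|---|---|---|---|---|
| (2a) | $M_1$ | $\emptyset$ | $Y$ | $\hat X_1,A,U$ |
| (2b) | $M_2$ | $A$ | $Z$ | $U$ |

In the first row, $V^n$ is a function of $(M_1,Y^n,Z^n)$. The law of $Z^n$ given $S^n$ depends only on $(Y^n,A^n)$, which $(M_1,Y^n)$ determines, so $\Delta=0$. In the second row, $V^n$ is a function of $(W,T^n)$, so again $\Delta=0$. Since $H(M_j)\le nR_j$, this proves (2).

*Cardinality.* Keep $f$ and the conditional pmfs $p(x,y,a,\hat x_1,z|u)$ fixed, and vary the weights $p(u)\ge0$. Minimize $\mathrm E[d_2(X,f(U,Z))]$ while preserving

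$$p(x,y,a),\qquad H(X|\hat X_1,A,Y,U),\qquad H(X,Y|A,Z,U),\qquad \mathrm E[d_1(X,\hat X_1)].$$

This is a feasible linear program with $m=|\mathcal X||\mathcal Y||\mathcal A|+3$ equality constraints. These force the weights to sum to one, so the feasible set is bounded. The minimum is therefore attained at a vertex, which has at most $m$ non-zero weights. The form (3), both right-hand sides of (2), the cost and the first distortion are unchanged. The second distortion has not increased.

*Limit.* Let $(R_1,R_2)\in\mathcal R(D_1,D_2,\Gamma)$. For every $\epsilon>0$, there is an achievable pair within $\epsilon$ of it. Hence there are a pmf (3) and a function $f$, with $\mathcal U=[1,m]$, that satisfy (2) and (4) within $\epsilon$. There are finitely many such functions, these pmfs form a compact set, and all quantities involved are continuous. A limit point as $\epsilon\to0$ satisfies (2) and (4) exactly. ∎

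## APPENDIX B: CONVERSE FOR PROPOSITION 6

Take a code as in Definition 5 with $n\ge1/\epsilon$, and set $\hat X_j^n=\psi_j(X^n)$. Since $A^n$, $\hat X_1^n$ and $\hat X_2^n$ are functions of $X^n$, the variables at time $Q$ have a pmf of the form (9). By (1) and (7),

$$\mathrm E[\Lambda(A)]\le\Gamma+\epsilon\quad\text{and}\quad\mathrm E[d_j(X,\hat X_j)]\le D_j+\epsilon+\epsilon D_{\max}.$$

Fano's inequality gives $H(\hat X_j^n|h_j)\le1+n\epsilon\log|\hat{\mathcal X}_j|$. The pair $(M_2,M_b)$ determines $h_2$, and $(M_1,M_b,Y^n)$ determines both $h_1$ and $h_2$. With $\eta=\epsilon\,(2+\log(|\hat{\mathcal X}_1||\hat{\mathcal X}_2|))$, we obtain

$$H(\hat X_2^n|M_2,M_b)\le n\eta\tag{13a}$$

$$\text{and }H(\hat X_1^n,\hat X_2^n|M_1,M_b,Y^n)\le n\eta.\tag{13b}$$

Apply Lemma 8 four times with $S=X$ and $T=Y$:

| Bound | $W$ | $K$ | $V$ | Upper bound on $H(W)/n$ |
|---|---|---|---|---|
| (8a) | $M_b$ | $A$ | $\emptyset$ | $R_b$ |
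| (8b) | $M_1,M_b$ | $A$ | $\hat X_1,\hat X_2$ | $R_1+R_b$ |
| (8c) | $M_b,\hat X_2^n$ | $A,\hat X_2$ | $\emptyset$ | $R_2+R_b+\eta$ |
| (8d) | $M_1,M_b,\hat X_2^n$ | $A,\hat X_2$ | $\hat X_1$ | $R_1+R_2+R_b+\eta$ |

In every row, $W$ is a function of $X^n$ and determines $K^n$. In the last two rows, the channel $p(y|x,a)$ simply ignores the component $\hat X_2$ of $K$. The entropy bounds in these two rows follow from (13a), which gives $H(M_b,\hat X_2^n)\le H(M_2,M_b)+n\eta$.

We have $\Delta=0$ in the first and third rows, and $\Delta\le n\eta$ in the other two by (13b). As $I(X;A,\hat X_2)=I(X;A)+I(X;\hat X_2|A)$, inequality (12) yields all four bounds (8) within $2\eta$. Letting $\epsilon\to0$ and using compactness as in Appendix A completes the proof. ∎
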